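# Erase-and-Repair Transport: Log-Sobolev Implies Lipschitz Gaussian Transport for Bounded Finite-Range Fields in Every Lattice Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a local target distribution is the image of a Gaussian under a map whose Lipschitz constant does not grow with the number of variables. The targets are Markov random fields with bounded, finite-range interactions of bounded gradient, on a lattice of any dimension or a doubling index set. The single-site reference measure can be any Lipschitz image of a Gaussian. We prove that such a map exists if and only if the target satisfies a log-Sobolev inequality with a size-independent constant. No mixing assumption is made on conditional measures or along a path to the target. For $d$ sites, the map uses $O(d)$ latent variables, is exact, and has exponentially decaying dependence. It is not invertible, but for Gaussian sites it is a marginal of a bi-Lipschitz map. The construction also gives a finite-size test for the log-Sobolev inequality.

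## 1 Introduction

Transport methods sample a target $\nu$ by applying a map $T$ to Gaussian noise. The Lipschitz constant of $T$ controls how errors in the noise and in the computation reach the sample. In spatial statistics, Bayesian inference and lattice field theory, the number $d$ of variables is large, while each component of the score involves only a few of them. One would like a map that is similarly local, with a Lipschitz constant independent of $d$.

There is a classical obstruction. A Lipschitz image of a Gaussian satisfies a log-Sobolev inequality [Gr75]. This paper asks whether, for local targets, it is the only obstruction.

The usual constructions need more information than this inequality provides. The score operator Newton method of Chandramoorthy, Schäfer and Marzouk [CSM23] is analyzed when the source and target scores are already close, with constants that depend on the dimension. Continuation methods need estimates along a whole path of measures, and the path may cross a phase transition. Triangular maps and diffusion flows need estimates on conditioned or tilted versions of the target. These can mix slowly even when the target mixes quickly (Section 5).

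We use a different mechanism. Take a sample of $\nu$, erase a ball of radius $R$, and repair it with a Gibbs sampler. The log-Sobolev inequality makes the repair accurate after $O(\log R)$ sweeps, long before information from outside reaches the middle of the ball. A bounded number of rounds of such operations therefore forgets the input completely, while changing its law only slightly at each location. The remaining error is a weak perturbation of the latent Gaussian and can be removed exactly. The resulting transport has three features.

- **It is global.** The target need not be close to a product measure or log-concave.
- **It is dimension-free and local.** Its Lipschitz constant and its decay length do not depend on $d$.
- **Its hypothesis is necessary.** Within the class of local targets defined in Section 2, only the log-Sobolev inequality for $\nu$ itself is used.

The main result is Theorem 3, the equivalence between the log-Sobolev inequality and Lipschitz Gaussian transport. Theorem 4 shows that both are equivalent to a test on balls of a fixed radius. The interactions must be bounded and of finite range throughout. The latent dimension is a constant multiple of $d$, and we do not obtain an invertible map between spaces of equal dimension.

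## 2 Dimension-free transport of local targets

Let $\Lambda$ be a set of $d$ sites with a metric $|i-j|$ and closed balls $B(i,r)$. Each site carries a variable in a complete connected Riemannian manifold $M$, and $M^\Lambda$ has the product Riemannian metric. We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$ and $\sharp$ for the pushforward.

**Local targets:** The target is
$$\nu(dx)\propto e^{-H(x)}\lambda^{\Lambda}(dx),\qquad H=\sum_{i\in\Lambda}V_i,$$
where $\lambda^\Lambda$ is a product measure. We fix $K\ge2$, $D\ge1$ and $m\ge1$, and assume the following.

- **(A1)** Distinct sites are at distance at least $1$. For $1\le r\le R$, a ball of radius $R$ contains at most $K(R/r)^D$ points at mutual distances at least $r$.
- **(A2)** $\lambda=\varphi_\sharp\gamma_m$ for a $K$-Lipschitz map $\varphi:\mathbb R^m\to M$.
- **(A3)** $V_i$ is $C^1$, depends only on the sites in $B(i,K)$, and satisfies $|V_i|\le K$ and $|\nabla V_i|\le K$.

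A constant is *structural* if it depends only on $K,D,m$.

**Remark 1 (Scope).** Subsets of $\mathbb Z^D$ and discrete tori satisfy (A1). Gaussians, uniform measures on cubes, and normalized volume on any closed connected manifold satisfy (A2); see Appendix A. The class thus contains posteriors with such product priors and local log-likelihoods as in (A3). It also contains $O(n)$ models with $n\ge2$ and lattice gauge theories with compact connected Lie groups.

**Log-Sobolev inequality:** We say that $\nu$ satisfies $\mathrm{LSI}(\kappa)$ if
$$\mathrm{KL}(f\nu\,\|\,\nu)\le\frac\kappa2\int|\nabla\log f|^2f\,d\nu$$
for every probability density $f$ whose logarithm is bounded and $C^1$. Here $\nabla\log f$ is the difference between the scores of $f\nu$ and $\nu$.

**Sweeps:** Put $W_i=\sum_{j\in B(i,K)}V_j$. The conditional density of $x_i$ with respect to $\lambda$ is
$$\varrho_i(x)=e^{-W_i(x)}\Big/\int e^{-W_i}\,d\lambda(x_i).$$
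It depends only on $B(i,2K)$, and $\log\varrho_i$ and its gradient have structural bounds. *Updating* site $i$ means redrawing it from $\varrho_i\lambda$.

Partition $\Lambda$ into $\chi=\lceil K(2K)^D\rceil$ classes so that sites in one class are more than $2K$ apart. Greedy coloring produces such a partition, and extends any such partition of a subset. Updates within a class commute. A *sweep* updates the classes in order. Let $P$ be its Markov kernel and put $s=2K\chi$. We use four properties.

1. We have $\nu P=\nu$. The adjoint $P^*$ in $L^2(\nu)$ is the sweep in reverse order.
2. With the sites numbered in update order, $P(x,\cdot)$ has density $\prod_i\varrho_i(y_{\le i},x_{>i})$ with respect to $\lambda^\Lambda$.
3. A sweep moves information a distance at most $s$. In particular, if $F$ depends only on $A\subset\Lambda$, then $PF$ depends only on the sites within distance $s$ of $A$.
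4. There is a structural $C_0$ such that, if $F\ge0$ depends on at most $n$ sites, then
$$e^{-C_0n}\nu(F)\le PF\le e^{C_0n}\nu(F).\tag{1}$$

For (1), reveal the $n$ sites in update order. Under $P(x,\cdot)$, each conditional density is an average of values of some $\varrho_i$, so it is bounded above and below. The resulting bounds on the $n$-site marginal pass to $\nu=\nu P$.

## 3 Erasing and repairing a sample

### 3.1 The erase-and-repair circuit

Fix an integer $\tau\ge1$ and set
$$k=\lceil8^DK\rceil,\qquad R=ks\tau.$$
In particular $2K+s\tau\le R$. For $a\in\Lambda$ write
$$A_a=B(a,2R),\qquad B_a=B(a,3R),\qquad\bar B_a=B(a,4R).$$
The *gate* $Q_a$ first replaces the variables in $A_a$ by independent draws from $\lambda$. It then performs $\tau$ sweeps in which only the sites of $B_a$ are updated. It reads only $\bar B_a$ and changes only $B_a$.

For $x$ and $y$ that agree outside $B_a$, let $q_a(x,y)$ be the density of the gate's output $y_{B_a}$. Then $\nu Q_a=g_a\nu$, where
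$$g_a(y)=\int q_a(x,y)\,e^{H(y)-H(x)}\,\lambda^{B_a}(dx_{B_a}).\tag{2}$$
Thus $g_a-1$ is the error of the repair. The density $q_a$ is an integral of a product of boundedly many factors $\varrho_i$. Hence $q_a$ and $g_a$ are positive, $C^1$, and depend only on $\bar B_a$. Their logarithms, and the gradients of their logarithms, are bounded in terms of $K,D,m,\tau$.

Let $\mathcal N$ be a maximal set of sites at mutual distances at least $R$. Every site is within $R$ of $\mathcal N$. By (A1), we can color $\mathcal N$ with $k$ colors so that points of one color are more than $8R$ apart. Gates of one color then have disjoint sets $\bar B_a$ and can run simultaneously. The *circuit* applies the gates $Q_a$, $a\in\mathcal N$, one color at a time.

**The circuit forgets its input:** Fix a site $i$ and choose $a\in\mathcal N$ with $|i-a|\le R$. Trace the final value at $i$ backward through the circuit. There are at most $k\tau$ sweeps, and erasures move no information. The trace therefore stays inside $B(i,ks\tau)\subset A_a$. It stops at the erasure in gate $a$, if it has not stopped before.

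Consequently the output has the same law $\mu$ for every input. We may run the circuit from a fixed configuration and analyze it as though the input had law $\nu$.

### 3.2 The transport algorithm

We use the heat-flow map of Kim and Milman [KM12], parametrized by an angle. Let $U$ be bounded and Lipschitz on $\mathbb R^n$, let $F=e^{-U}$, and let $G\sim\gamma_n$. For $0\le\vartheta\le\pi/2$ define
$$F_\vartheta(\omega)=\mathbb E\,F(\omega\cos\vartheta+G\sin\vartheta),\qquad v_\vartheta(\omega)=-\frac{\mathbb E[G\,F(\omega\cos\vartheta+G\sin\vartheta)]}{F_\vartheta(\omega)}.\tag{3}$$
The field $v$ is bounded, continuous, and Lipschitz in $\omega$ uniformly in $\vartheta$. For $0<\vartheta<\pi/2$, Gaussian integration by parts gives $v_\vartheta=-\tan\vartheta\,\nabla\log F_\vartheta$. The Ornstein–Uhlenbeck equation then reads
$$\partial_\vartheta(F_\vartheta\gamma_n)+\operatorname{div}(v_\vartheta F_\vartheta\gamma_n)=0.$$
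Let $S_U$ be the flow of $v$ from $\pi/2$ back to $0$. It is a homeomorphism, and $(S_U)_\sharp\gamma_n\propto e^{-U}\gamma_n$.

**Single-site updates:** Take $U(z)=W_i(x_{-i},\varphi(z))$ on $\mathbb R^m$ and write $\psi_i(x,z)=S_U(z)$. Then $\varphi(\psi_i(x,z))$, with $z\sim\gamma_m$, performs the update at $i$. The numerator and denominator in (3) are bounded and Lipschitz in $(x,z)$, and the denominator is bounded below. By Grönwall's inequality, $\psi_i$ and its inverse in $z$ are jointly Lipschitz in $(x,z)$, with structural constants. They depend on $x$ only through $B(i,2K)$. An erasure is performed by $\varphi(z)$.

**Algorithm 1 (Erase-and-repair transport).**

1. Assign a latent vector in $\mathbb R^m$ to every single-site erasure and update. Let $\omega_a$ collect those of gate $a$, and let $\omega=(\omega_a)_{a\in\mathcal N}\in\mathbb R^N$.
2. Let $\Phi(\omega)$ be the output of the circuit from a fixed input, so that $\Phi_\sharp\gamma_N=\mu$.
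3. Put $h=\log(d\mu/d\nu)$ and $U=h\circ\Phi$.
4. Return $T=\Phi\circ S_U$.

Lemma 3 below shows that $U$ is bounded and Lipschitz. The map is exact because
$$T_\sharp\gamma_N=\Phi_\sharp(e^{-h\circ\Phi}\gamma_N)=e^{-h}\mu=\nu.\tag{4}$$

**Size of the circuit:** Each site lies in at most one gate of each color, so $N\le mk(\tau+1)d$. There are at most $k(\chi\tau+1)$ parallel layers. Each consists of Lipschitz maps with boundedly many arguments. The operations that affect site $i$ take place in $B(i,R)$, so
$$\operatorname{dist}(\Phi_i(\omega),\Phi_i(\omega'))\le C\sum_{a\in\mathcal N,\ |a-i|\le4R}|\omega_a-\omega'_a|,\tag{5}$$
with $C=C(K,D,m,\tau)$. By (A1), $\Phi$ is Lipschitz with a constant independent of $d$. It remains to control $S_U$.

### 3.3 Related work

Caffarelli [Ca00] obtained dimension-free Lipschitz transport for strongly log-concave targets. Later results treat perturbations and weaker forms of convexity [KM12, FMS24, St26]; see also [CP26] for a construction through an elliptic equation. Mikulincer and Shenfeld [MS24] showed the usefulness of a larger latent space. For lattice fields, Shenfeld [Sh24] derives Lipschitz transport from Hessian bounds along the Polchinski flow. Such criteria are used to prove functional inequalities. Our result goes in the opposite direction.

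Lüscher's trivializing maps [Lü10] and the Newton method of [CSM23] are built from solutions of weighted Poisson equations. Cui, Liu and Tong [CLT24] prove locality estimates for these equations under log-concavity. Spantini, Bigoni and Marzouk [SBM18] relate Markov structure to sparse transport. Spinka [Sp20] constructs finitary codings of discrete fields under spatial mixing conditions.

For compact spins, a log-Sobolev inequality uniform over *all* volumes and boundary conditions is equivalent to strong spatial mixing [SZ92]. For discrete spins in the plane, weak mixing implies strong mixing on squares [MOS94]. In higher dimensions, phase transitions along the boundary can prevent this [Sl86]. Our proof uses no estimate on such boundary layers.

Preparing a state by a bounded number of layers of erasure and recovery is an idea of Brandão and Kastoryano [BK19], who treat quantum Gibbs states under clustering and approximate Markov assumptions. See also [LFH26] on local recovery. Combining hypercontractivity with finite propagation speed goes back to Holley and Stroock [HS87]. Miclo [Mi97] studied discrete-time hypercontractivity for finite chains. The additions here are a repair much faster than the time needed to cross the hole, and an exact Lipschitz correction in the latent space.

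## 4 Existence proof

We use two classical results. In a graph, $X^+$ denotes a vertex set $X$ together with its neighbors.

**Theorem 1 (Cluster expansion; [KP86], [FV17, Chapter 5]).** *For each $\Delta$ there is $\varepsilon_0\in(0,1)$ with the following property. Consider a finite graph with $|\{a\}^+|\le\Delta$ for all $a$. Give each nonempty connected set $Y$ a real weight with $|w_Y|\le\varepsilon_0^{|Y|}$. Then*
$$\log\sum_X\ \prod_{Y\text{ component of }X}w_Y=\sum_{\mathcal C}c_{\mathcal C}\prod_{Y\in\mathcal C}w_Y.$$
*Here $X$ runs over all vertex sets, and $\mathcal C$ over nonempty finite multisets of connected sets with connected union. The coefficients do not depend on the weights. With $\|\mathcal C\|=\sum_{Y\in\mathcal C}|Y|$, every vertex $a$ satisfies*
$$\sum_{\mathcal C:\ a\in\bigcup\mathcal C}|c_{\mathcal C}|\,\varepsilon_0^{\|\mathcal C\|}\le1.$$

**Theorem 2 (Dobrushin comparison; [Ge11, Theorem 8.20]).** *Let finitely many random vectors $G_a$ have a positive continuous joint density. Suppose that changing $G_b$ changes the conditional law of $G_a$, given all other vectors, by at most $J_{ab}$ in total variation. Suppose $J$ has row sums less than $1$, and put $\Sigma=\sum_{n\ge0}J^n$. Then, for bounded measurable $F$,*
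$$\operatorname{osc}\,\mathbb E[F\mid G_a]\le\sum_c\operatorname{osc}_c(F)\,\Sigma_{ca},$$
*where $\operatorname{osc}_c$ is the largest change caused by altering $G_c$ alone.*

Our results are the following.

**Theorem 3 (Dimension-free transport).** *Assume (A1)–(A3) and $\mathrm{LSI}(\kappa)$. There are a constant $C=C(K,D,m,\kappa)$, an integer $N\le Cd$ and a map $T:\mathbb R^N\to M^\Lambda$ with these properties.*

*(i) $T_\sharp\gamma_N=\nu$, and $T$ is $C$-Lipschitz.*

*(ii) The latent coordinates form blocks $\omega_a$ of dimension at most $C$, indexed by a subset of $\Lambda$, and*
$$\operatorname{dist}(T_i(\omega),T_i(\omega'))\le C\sum_ae^{-|i-a|/C}|\omega_a-\omega'_a|.$$

*(iii) If $M=\mathbb R^m$ and $\lambda=\gamma_m$, then $T$ consists of $md$ coordinates of a $C$-bi-Lipschitz homeomorphism of $\mathbb R^N$.*

*Conversely, an $L$-Lipschitz image of a standard Gaussian satisfies $\mathrm{LSI}(L^2)$.*

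**Theorem 4 (Repair criterion).** *Assume (A1)–(A3). There are structural constants $\varepsilon_*>0$ and $C_*$ such that the following hold, for every partition defining the sweep.*

*(a) Suppose that, for some $\tau$,*
$$\max_{a\in\Lambda}\|g_a-1\|_\infty\le\varepsilon_*.\tag{6}$$
*Then conclusions (i)–(iii) hold with $C=C(K,D,m,\tau)$.*

*(b) If $\nu$ satisfies $\mathrm{LSI}(\kappa)$, then (6) holds for some $\tau\le C_*(1+\kappa)\log(2+\kappa)$ that depends only on $K,D,m,\kappa$.*

The converse in Theorem 3 is the Gaussian log-Sobolev inequality applied to $f\circ T$. The rest of Theorem 3 follows from Theorem 4, which we now prove.

### 4.1 Repair takes logarithmic time

In this subsection $\nu$ satisfies $\mathrm{LSI}(\kappa)$, and $\|\cdot\|_p$ is the $L^p(\nu)$ norm. Both lemmas apply to $P^*$ as well, since it is also a sweep.

**Lemma 1 (One sweep is hypercontractive).** *There is a structural $C_1$ such that, with $\theta=1-(3+9C_1\kappa)^{-1}$,*
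$$\|Pf\|_{q/\theta}\le\|f\|_q\qquad\text{for all }q\ge2.$$

*Proof.* By approximation, we may assume that $f>0$ and $\log f$ is bounded. Put $g=Pf$ and $P_x=P(x,\cdot)$, and let $P_x^f=fP_x/g(x)$.

We first bound the gradient of $\log g$. Let $u=(u_j)$ be a unit tangent vector at $x$. Let $\xi_i$ be the derivative of $\log\varrho_i(y_{\le i},x_{>i})$ in the direction $u$, with $y$ fixed. Each $\varrho_i$ integrates to one in $y_i$, so the $\xi_i$ are martingale differences under $P_x$. They satisfy
$$|\xi_i|^2\le C\sum_{j\in B(i,2K)}|u_j|^2,$$
and the right-hand sides sum to at most a structural constant $C_1$. Hoeffding's lemma gives
$$\log\int e^{r\sum_i\xi_i}\,dP_x\le C_1r^2/2\qquad(r\in\mathbb R).$$
Also $\partial_u\log g=\int\sum_i\xi_i\,dP_x^f$. The variational formula for relative entropy, optimized over $r$, yields
$$|\nabla\log g(x)|^2\le2C_1\,\mathrm{KL}(P_x^f\|P_x).\tag{7}$$

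Let $p=2/\theta\le3$ and define
$$\sigma=\frac{g^p\nu}{\|g\|_p^p},\qquad\sigma'=\int P_x^f\,\sigma(dx),\qquad I=\int\mathrm{KL}(P_x^f\|P_x)\,\sigma(dx).$$
The log-Sobolev inequality and (7) give
$$\mathrm{KL}(\sigma\|\nu)\le9C_1\kappa I.$$
The chain rule, data processing and $\nu P=\nu$ give
$$\mathrm{KL}(\sigma'\|\nu)\le\mathrm{KL}(\sigma\|\nu)+I.$$
Finally, $\log g(x)=\int\log f\,dP_x^f-\mathrm{KL}(P_x^f\|P_x)$. Combining these facts,
$$\begin{aligned}\log\|g\|_p&=\int\log f\,d\sigma'-I-\tfrac1p\mathrm{KL}(\sigma\|\nu)\\&\le\log\|f\|_2+\tfrac12\mathrm{KL}(\sigma'\|\nu)-I-\tfrac1p\mathrm{KL}(\sigma\|\nu)\\&\le\log\|f\|_2+\tfrac{1-\theta}2\mathrm{KL}(\sigma\|\nu)-\tfrac12I\\&\le\log\|f\|_2.\end{aligned}$$
This is the case $q=2$. For general $q$, apply it to $f^{q/2}$ and use $(Pf)^{q/2}\le P(f^{q/2})$. ∎

**Lemma 2 (Uniform relaxation of a local density).** *Let $f$ be a bounded probability density with respect to $\nu$ that depends only on a nonempty set $A$. Let $n$ be the number of sites within distance $(4t+4)s$ of $A$. There is a structural $C_2$ such that*
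$$\sup_x|\log P^{4t+4}f(x)|\le C_2n^2\theta^t$$
*whenever the right-hand side is at most $1$.*

*Proof.* Let $q=2\theta^{-t}$ and let $q'$ be its conjugate exponent. Lemma 1 gives $\|P^t\|_{2\to q}\le1$. Lemma 1 for $P^*$ and duality give $\|P^t\|_{q'\to2}\le1$.

Let $F\ge0$ be bounded, with $\nu(F)=1$, and suppose it depends only on the sites within distance $(2t+2)s$ of $A$. By (1),
$$\|P^{2t+1}F\|_q\le\|PF\|_{q'}\le\|PF\|_\infty^{1/q}\le e^{C_0n/q}.$$
The function $P^{2t+1}F$ depends on at most $n$ sites. Jensen's inequality and (1) give
$$P^{2t+2}F\le\big(P[(P^{2t+1}F)^q]\big)^{1/q}\le e^{2C_0n/q}.$$
Put $\eta=C_0n\theta^t$, which is at most $1$ if $C_2\ge C_0$. By homogeneity, without the normalization of $F$,
$$P^{2t+2}F\le e^\eta\nu(F).\tag{8}$$

Set $g=P^{2t+2}f$. By (1) and (8), $e^{-C_0n}\le g\le e^\eta$. This gives the upper bound in the lemma.

For the lower bound, put $u=\eta-\log g$, so that $0\le u\le1+C_0n$. We have $u\le(1+u)(1-e^{-u})$ and $\nu(1-e^{-u})=1-e^{-\eta}\le\eta$. Hence $\nu(u)\le(2+C_0n)\eta$. Jensen's inequality and (8), applied to $u$, give
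$$\log P^{2t+2}g\ge\eta-P^{2t+2}u\ge-e\,(2+C_0n)\eta.\qquad∎$$

*Proof of Theorem 4(b).* Erasing $A_a$ turns $\nu$ into $f\nu$, where
$$f(x)=\int e^{H(x)-H(z,\,x_{\Lambda\setminus A_a})}\,\lambda^{A_a}(dz).$$
This bounded density depends only on $B(a,2R+2K)$. Since $2K+s\tau\le R$, the density depends only on $B_a$ throughout the next $\tau$ sweeps. Updates outside $B_a$ would leave it unchanged. Therefore
$$g_a=(P^*)^\tau f,$$
with the *unrestricted* sweep $P^*$. This is why no inequality for a conditioned measure is needed.

Take $\tau=4t+4$. Lemma 2 applies with $n\le K(3R)^D$, and gives
$$\|g_a-1\|_\infty\le C(t+1)^{2D}\theta^t$$
once the right-hand side is small. For any fixed structural $\varepsilon_*$, the choice $t=\lceil C'(1+\kappa)\log(2+\kappa)\rceil$ with $C'$ large gives (6). ∎

### 4.2 The errors of the repairs remain local

Join distinct $a,b\in\mathcal N$ when $|a-b|\le14kR$. By (A1),
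$$|\{a\}^+|\le\Delta:=K(14k)^D.$$
This bound does not depend on $R$. At most $(e\Delta)^n$ connected sets of size $n$ contain a given vertex. Choose a structural $\delta\in(0,1)$ such that
$$\sum_{n\ge1}\Delta^2n\,(e\Delta)^ne^{n+1}\delta^n\le\frac18.\tag{9}$$
Take $\varepsilon_0$ from Theorem 1 and define $\varepsilon_*=\delta\varepsilon_0/2$. From here to the end of Section 4, $C$ may depend on $K,D,m,\tau$.

**Lemma 3 (Expansion of the residual).** *Under (6), $h=\log(d\mu/d\nu)$ is a sum $\sum_Xh_X$ over nonempty connected sets $X\subset\mathcal N$. Each $h_X$ is $C^1$, depends only on the sites within distance $7kR$ of $X$, and satisfies*
$$\|h_X\|_\infty\le(\delta/2)^{|X|},\qquad\max_i\|\nabla_ih_X\|_\infty\le C\delta^{|X|}.$$

*Proof.* Define a reverse gate $\hat Q_a(y,dx)$ that changes only $B_a$ and has density
$$\hat q_a(y,x)=q_a(x,y)\,e^{H(y)-H(x)}/g_a(y).$$
By (2), it is a Markov kernel. It reads only $\bar B_a$, it satisfies $|\nabla\log\hat q_a|\le C$, and
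$$\nu(dx)\,Q_a(x,dy)=g_a(y)\,\nu(dy)\,\hat Q_a(y,dx).\tag{10}$$

List the gates as $a_1,\dots,a_\ell$ in order of color. Since the circuit forgets its input, $\mu=\nu Q_{a_1}\cdots Q_{a_\ell}$. Run the reverse chain from $Y^\ell=y$, drawing $Y^{j-1}$ from $\hat Q_{a_j}(Y^j,\cdot)$. Repeated use of (10) gives
$$e^{h(y)}=\mathbb E_y\prod_{a\in\mathcal N}(1+\zeta_a),\qquad\zeta_{a_j}=g_{a_j}(Y^j)-1.\tag{11}$$

Generate each reverse gate from its local input and its own independent random variable. The quantity $\zeta_a$ reads a ball of radius $4R$. Each of the at most $k-1$ later colors enlarges the relevant ball by at most $7R$. So $\zeta_a$ depends only on $y$ in $B(a,7kR)$ and on the random variables of gates centered in that ball.

It follows that
$$w_X(y)=\mathbb E_y\prod_{a\in X}\zeta_a$$
factorizes over the components of $X$. By (6), $|w_X|\le\varepsilon_*^{|X|}$.

To differentiate $w_X$, write it as the integral of $\prod_{a\in\mathcal N}\hat q_a\prod_{a\in X}\zeta_a$ over all values written by the reverse gates. The integration measure is a product of copies of $\lambda$ and does not depend on $y$. A coordinate $y_i$ occurs in at most $k$ factors of each kind. Hence
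$$|\nabla_iw_X|\le C\varepsilon_*^{|X|}+C\varepsilon_*^{|X|-1}\le C'\varepsilon_*^{|X|}.$$

Expand the product in (11) and apply Theorem 1. Let $h_X$ be the sum of the terms with $\bigcup\mathcal C=X$. For these terms $\|\mathcal C\|\ge|X|$, and
$$\Big|\prod_{Y\in\mathcal C}w_Y\Big|\le(\delta\varepsilon_0/2)^{\|\mathcal C\|},\qquad\Big|\nabla_i\prod_{Y\in\mathcal C}w_Y\Big|\le C'\|\mathcal C\|(\delta\varepsilon_0/2)^{\|\mathcal C\|}\le C'(\delta\varepsilon_0)^{\|\mathcal C\|}.$$
The coefficient bound in Theorem 1 gives both estimates and justifies differentiating term by term. ∎

### 4.3 The exact correction

The terms $h_X\circ\Phi$ are small, but their derivatives need not be. The next lemma requires smallness only of the terms themselves. Let $\rho$ be the graph distance on $\mathcal N$.

**Lemma 4 (Transport to a weakly coupled Gaussian).** *Let $U=\sum_XU_X$ be a sum over nonempty connected sets. Suppose that $|U_X|\le\delta^{|X|}$ and*
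$$|U_X(\omega)-U_X(\omega')|\le L\,\delta^{|X|}\sum_{b\in X^+}|\omega_b-\omega'_b|.$$
*Then $S_U$ and its inverse are $e^{2L}$-Lipschitz, and*
$$|S_U(\omega)_a-S_U(\omega')_a|\le e^{2L}\sum_be^{-\rho(a,b)}|\omega_b-\omega'_b|.$$

*Proof.* For a nonnegative matrix that vanishes between different components of the graph, put
$$\|A\|_*=\max_a\sum_be^{\rho(a,b)}A_{ab}.$$
This norm is submultiplicative. Define the symmetric matrix
$$\Theta_{ab}=\sum_{X:\ a,b\in X^+}\delta^{|X|}.$$
If $|X|=n$, then $X^+$ has at most $\Delta n$ vertices and diameter at most $n+1$. At most $\Delta(e\Delta)^n$ such sets have $a\in X^+$. So (9) gives $\|\Theta\|_*\le1/8$. Put $\Sigma=\sum_{n\ge0}(2\Theta)^n$, so that $\|\Sigma\|_*\le4/3$.

Fix $\vartheta,\omega,\omega'$, and set
$$U^0(G)=U(\omega\cos\vartheta+G\sin\vartheta),\qquad U^1(G)=U(\omega'\cos\vartheta+G\sin\vartheta).$$
For $0\le r\le1$, let $\mathbb P_r$ be the probability measure proportional to $e^{-(1-r)U^0-rU^1}\gamma_N$. By (3),
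$$v_\vartheta(\omega')_a-v_\vartheta(\omega)_a=\int_0^1\operatorname{Cov}_r(G_a,\,U^1-U^0)\,dr.\tag{12}$$

Changing $G_b$ changes the conditional potential of $G_a$ by at most $2\Theta_{ab}$ in supremum norm. It therefore changes the conditional law by at most $2\Theta_{ab}$ in total variation. So Theorem 2 applies to $\mathbb P_r$ with $J=2\Theta$.

The marginal density of $G_a$ is at most $e^{2\Theta_{aa}}\le2$ times the Gaussian density. Thus $\mathbb E_r|u\cdot G_a|\le2$ for every unit vector $u$. Also
$$\operatorname{osc}_c(U^1-U^0)\le2L\sum_b\Theta_{cb}|\omega_b-\omega'_b|.$$
Condition on $G_a$ in (12) and use Theorem 2. This gives
$$|v_\vartheta(\omega)_a-v_\vartheta(\omega')_a|\le\sum_b\Gamma_{ab}|\omega_b-\omega'_b|,\qquad\Gamma=4L\Sigma\Theta.$$

The matrix $\Gamma$ is symmetric and nonnegative, and $\|\Gamma\|_*\le L$. By Grönwall's inequality, the vector of blockwise distances between two trajectories grows at most by the matrix $e^{\pi\Gamma/2}$, in either direction of time. This matrix is symmetric and has $*$-norm at most $e^{2L}$. That bounds its entries as claimed, and it bounds its Euclidean operator norm by $e^{2L}$. ∎

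*Proof of Theorem 4(a).* Put $U_X=h_X\circ\Phi$. By (5) and Lemma 3, it depends only on the blocks $\omega_b$ with $b$ within distance $7kR+4R\le14kR$ of $X$. These indices lie in $X^+$. Each block affects boundedly many sites, so the hypotheses of Lemma 4 hold with $L=C$.

Thus $T=\Phi\circ S_U$ is Lipschitz with a constant independent of $d$, and it is exact by (4). This proves (i). Conclusion (ii) follows from (5), Lemma 4 and the inequality $\rho(a,b)\ge|a-b|/(14kR)$.

For (iii), take $\varphi$ to be the identity. Let $\Psi(\omega)\in\mathbb R^N$ list every value written by the circuit, including intermediate ones. The map $\Psi$ is Lipschitz for the same reason as $\Phi$. It is triangular, and each diagonal block is the identity or a homeomorphism $\psi_i(x,\cdot)$. So it is bijective.

Each latent vector is recovered from the value it produced and boundedly many earlier values, through the Lipschitz inverse of $\psi_i$. Each value is used boundedly many times. Hence $\Psi^{-1}$ is also Lipschitz, uniformly in $d$. Every site is written at least once, so $T$ is a coordinate projection of $\Psi\circ S_U$. ∎

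**Remark 2 (Reusing the map).** One aim of [CSM23] is to update a transport when the score changes. Let $\nu'\propto e^{-\sum_iV_i'}\nu$, where the $V_i'$ satisfy (A3) and $|V_i'|\le\delta/(2KR^D)$. Assign each site $i$ to a point $a\in\mathcal N$ within distance $R$, and add $V_i'\circ\Phi$ to $U_{\{a\}}$. Lemma 4 still applies. The same circuit $\Phi$ therefore transports to $\nu'$ after changing only the latent correction.

## 5 Consequences and an example

**The log-Sobolev inequality can be checked on patches:** Let $R(\kappa)=ks\tau$, with $\tau$ from Theorem 4(b). Say that two models *agree near $a$* if an isometry between balls of radius $5R(\kappa)$ sends $a$ to the other center and matches the interactions $V_i$ for $i\in B(a,4R(\kappa))$.

**Corollary 5.** *Let $\nu$ satisfy (A1)–(A3). Suppose that near every site it agrees with some model that has the same $(M,\lambda)$, satisfies the same assumptions, and satisfies $\mathrm{LSI}(\kappa)$. Then conclusions (i)–(iii) of Theorem 3 hold for $\nu$. In particular, $\nu$ satisfies a log-Sobolev inequality with a constant depending only on $K,D,m,\kappa$.*

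*Proof.* Transfer the sweep classes near $a$ to the comparison model and extend them greedily. By (2), the two models have the same repair density $g_a$. Theorem 4(b) for the comparison models gives (6) for $\nu$. Now apply Theorem 4(a). ∎

**Corollary 6.** *Fix a site measure satisfying (A2) and a translation-invariant interaction satisfying (A3). Let $\kappa_L$ be the optimal log-Sobolev constant on $(\mathbb Z/L\mathbb Z)^D$. Either $\limsup_L\kappa_L<\infty$, or $\kappa_L\ge cL/\log L$ for all large $L$, with $c>0$ structural.*

*Proof.* Use the $\ell^\infty$ metric. If $L>20R(\kappa_L)$ for one $L$, then every larger torus agrees with this one near every site, and Corollary 5 applies. Otherwise $L\le C(1+\kappa_L)\log(2+\kappa_L)$ for all $L$. ∎

**Local generators:** Under the assumptions of Theorem 3, compute $T_i$ after setting to zero all latent blocks farther than $r$ from $i$. By (ii) and (A1), the root mean square error at each site is at most $Ce^{-r/C}$. A receptive field of radius $O(\log(1/\varepsilon))$ thus gives error $\varepsilon$ per site, whatever the value of $d$.

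**Conditionals can mix slowly:** Let $D\ge3$. Give each site of a discrete torus uniformly distributed reference angles $\phi_i,\alpha_{i,1},\dots,\alpha_{i,D-1}$, and put
$$V_i=-\beta\sum_{j<D}\cos\big(\alpha_{i,j}+\phi_{i+e_D}-\phi_{i+e_D+e_j}\big).$$
Replace each $\alpha_{i,j}$ by the argument of its cosine. This change of variables preserves volume, is uniformly bi-Lipschitz, and makes $\nu$ a product measure. So $\nu$ satisfies a size-independent log-Sobolev inequality for every fixed $\beta$.

Now condition all variables outside a cube to be zero, and integrate out the angles $\alpha$ inside. The angles $\phi$ on the bottom layer form a $(D-1)$-dimensional XY model at inverse temperature $\beta$. For large $\beta$, this model is not exponentially mixing [FS81]. The hypothesis of Theorem 3 therefore does not imply strong spatial mixing, even on cubes. In this example the right coordinates are visible by inspection. The construction above needs no knowledge of them.

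## 6 Discussion

For targets satisfying (A1)–(A3), three size-independent properties are equivalent: the log-Sobolev inequality, Lipschitz transport from a Gaussian, and the local repair condition (6). Several questions remain.

**Invertibility:** For Gaussian sites we obtain an invertible map with auxiliary outputs. We do not know whether, in every lattice dimension, these outputs can be eliminated while keeping dimension-free bounds on the map and its inverse.

**Computation:** Our constants grow very quickly with $\kappa$, and we make no claim about practical running time. The circuit $\Phi$ is explicit from the single-site conditionals. The correction $S_U$ solves a weakly coupled problem around a Gaussian. That is a natural setting for score operator Newton iterations, whose convergence there we have not analyzed.

**Larger classes of targets:** Bounded interactions enter through (1) and the uniform bounds on the gates. The doubling condition keeps the number of colors bounded as $R$ grows. Unbounded couplings and graphs of exponential growth are not covered.

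## Appendix A. Compact site spaces

We verify (A2) for normalized volume on a closed connected manifold $M$. Embed $M$ smoothly in a Euclidean space, and let $\Pi$ be the nearest-point projection from a tubular neighborhood.

Let $u$ have independent coordinates with density proportional to $\exp(-1/(\eta^2-z^2))$ on $(-\eta,\eta)$, where $\eta$ is small. This law is strongly log-concave, so it is a Lipschitz image of a Gaussian [Ca00]. The map $u\mapsto\Pi(x+u)$ is a submersion. The random step $x\mapsto\Pi(x+u)$ therefore has a smooth transition density, positive near the diagonal.

After finitely many independent steps from a fixed point, the law has a smooth positive density $f$ with respect to normalized volume. This law equals $(\varphi_0)_\sharp\gamma_m$ for some $m$ and some Lipschitz map $\varphi_0$. The function $U=\log f\circ\varphi_0$ is bounded and Lipschitz. As in (4), the Lipschitz map $\varphi=\varphi_0\circ S_U$ pushes $\gamma_m$ to normalized volume.
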